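# Query by Committee Learns Threshold Networks at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Query by Committee (QBC) when the target is a neural network with $k$ hidden threshold units, the inputs are Gaussian in $\mathbb R^d$, and each label is flipped with probability $(1-\gamma)/2$. Freund, Seung, Shamir and Tishby (1997) proved that the error of QBC on a noiseless perceptron decays exponentially in the number of labels. They asked whether this extends to networks with hidden nodes and to noisy labels. We prove that it does. For every prior that puts most of its mass on networks with non-degeneracy parameter $\tau$, the unmodified algorithm reaches error $\epsilon$ with $O(\gamma^{-2}(kd+\mathrm{poly}(k/\tau))\log(1/\epsilon))$ labels, plus a burn-in independent of $\epsilon$. The constant multiplying the number of weights $kd$ is universal. For a random committee machine with $d\ge\mathrm{poly}(k)$, the label complexity is $\Theta(\gamma^{-2}kd\log(1/\epsilon))$ for small $\epsilon$. No learner improves on this order, even with membership queries.

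## 1 Introduction

We consider selective sampling for neural networks. A learner watches a stream of unlabeled inputs and decides which labels to request. The labels come from an unknown network $h^\star(x)=F(u_1(x),\dots,u_k(x))$, where each hidden unit $u_i$ is the indicator of a halfspace and $F$ is a Boolean gate. The aim is to predict accurately after few requests. Query by Committee (Seung, Opper and Sompolinsky, 1992) draws two hypotheses from the posterior and requests a label when they disagree.

Freund, Seung, Shamir and Tishby (1997) showed that QBC learns one homogeneous halfspace with $O(d\log(d/\epsilon))$ noiseless labels, when the prior and the inputs are close to uniform. Their proof uses convexity of the version space to show that a query carries a constant amount of information on average. Among their closing questions are whether exponential decay persists with hidden nodes and whether the analysis extends to noise. Either change removes the convexity on which the proof rests.

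Later work addresses parts of this picture (Table 1). Tosh and Dasgupta (2018) prove that a noisy version of QBC is consistent on finite classes, with rates expressed through a shrinkage coefficient. Margin-based methods are nearly optimal for one halfspace (Balcan and Long, 2013). Disagreement-based methods give exponential decay for smooth parametric classes (Friedman, 2009; Mahalanabis, 2011). Their bounds multiply the number of parameters by the disagreement coefficient, which is already of order $\sqrt d$ for one halfspace (Hanneke, 2014). Baum (1991) learns small networks using synthesized queries, which a selective sampler cannot make.

| Algorithm | Class | Labels for error $\epsilon$ |
|---|---|---|
| QBC (Freund et al., 1997) | one halfspace, no noise | $O(d\log(d/\epsilon))$ |
| Margin-based (Balcan and Long, 2013) | one halfspace, no noise | $\tilde O(d\log(1/\epsilon))$ |
| Disagreement-based (Friedman, 2009; Mahalanabis, 2011) | smooth, $p$ parameters, no noise | $\tilde O(p^2\log(1/\epsilon))$ as $\epsilon\to0$ |
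| QBC (this paper) | $k$ hidden units, flip noise | $O(\gamma^{-2}(kd+\mathrm{poly}(k/\tau))\log(1/\epsilon))$ plus burn-in |

*Table 1: Label complexity of selective sampling at constant confidence.*

We prove three results.

- We bound the query rate of QBC, for any posterior supported near a non-degenerate network, by a universal multiple of its information gain plus correction terms. The sum of the corrections over time is bounded independently of $d$.
- We deduce exponential decay of the error for networks with hidden units and randomly flipped labels. We know of no earlier bound for these classes, for any selective sampler, whose coefficient of $\log(1/\epsilon)$ is linear in the number of weights.
- We give a matching lower bound for random networks in high dimension.

Section 2 defines the model. Section 3 presents the algorithm and two measures of progress. Section 4 contains the main results, Section 5 proves the local inequality, and Section 6 discusses what remains open.

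## 2 Problem Setup

Let $d\ge2$, let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, and let $\varphi$ be the standard normal density. Integrals with no measure shown are against $\nu$. Logarithms are natural, and $C$ denotes a universal constant whose value may change.

A *unit* is a function $u(x)=\mathbf 1\{\langle w,x\rangle>\theta\}$ with $\|w\|=1$. A *network* is $h=F(u_1,\dots,u_k)$ with $F:\{0,1\}^k\to\{0,1\}$. We treat two architectures.

- In the *voting architecture*, $F(y)=\mathbf 1\{\sum_i y_i\ge j\}$ for a fixed $j$. This covers committee machines, which take a majority, and intersections and unions of halfspaces.
- In the *general architecture*, $F$ is arbitrary and unknown. This covers any number of further layers.

Let $N_F$ be the number of allowed gates, so that $N_F$ is $1$ or $2^{2^k}$. Write $\Delta(h,h')=\nu(h\ne h')$.

The target $h^\star$ is drawn from a known prior $\pi$ on one of the architectures. The inputs $X_1,X_2,\dots$ are independent draws from $\nu$. The label $Y_t$ is $h^\star(X_t)$ flipped independently with probability $(1-\gamma)/2$, where $\gamma\in(0,1]$ is known. Let $\mathcal F_t$ be the learner's history before round $t$, and let $\pi_t$ and $\mathbb E_t$ be the posterior and the expectation given $\mathcal F_t$.

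Some non-degeneracy assumption is necessary. Two units can describe any of about $1/(3\epsilon)$ disjoint slabs of mass $3\epsilon$, and finding the right one takes $\Omega(1/\epsilon)$ labels. This is the familiar obstruction for intervals (Dasgupta, 2005).

For unit $i$, write each input as $x=(\theta_i+s)w_i+z$ with $z\perp w_i$. Let $\nu_i$ be the standard Gaussian measure on $w_i^\perp$. Then $\omega_i=\varphi(\theta_i)\nu_i$ is the Gaussian surface measure on the unit's hyperplane. Let $S_i$ be the set of $z$ such that, at the point $\theta_iw_i+z$, changing the $i$-th input of $F$ changes the output.

**Definition 1.** For $\tau\in(0,1/2]$, a network is *$\tau$-regular* if:

- **(R1)** $\omega_i(S_i)\ge\tau$ for every $i$;
- **(R2)** $\int(\langle w_j,\theta_iw_i+z\rangle-\theta_j)^2\,d\nu_i(z)\ge\tau^2$ for all $i\ne j$;
- **(R3)** in the general architecture only, each value of $(u_1,\dots,u_k)$ in $\{0,1\}^k$ has probability at least $\tau$.

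Condition (R1) says that every unit contributes to the decision boundary. Condition (R2) says that no two hyperplanes nearly coincide.

## 3 Query by Committee and Two Measures of Progress

> **Algorithm 1 (QBC).** For $t=1,2,\dots$:
> 1. Receive $X_t$.
> 2. Draw $h_t,h_t'$ independently from $\pi_t$.
> 3. If $h_t(X_t)\ne h_t'(X_t)$, request $Y_t$ and update the posterior.

Let $N_m$ be the number of requests in the first $m$ rounds, and let $\mathrm{err}_m=\Delta(h_m,h^\star)$. For a distribution $\rho$ on networks, with independent draws $h,h'$, put
$$f(x)=\rho(h(x)=1),\qquad v=f(1-f),\qquad \Phi(\rho)=\mathbb E\Delta(h,h')=2\int v .$$
A subscript $t$ means that $\rho=\pi_t$. QBC queries $X_t$ with probability $2v_t(X_t)$. Hence $\Phi_t$ is both the conditional probability of a query and $\mathbb E_t[\mathrm{err}_t]$. It is a supermartingale, because $f_t(x)$ is a martingale and $f(1-f)$ is concave.

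As in Freund et al. (1997), and in the information-ratio method of Russo and Van Roy (2016), we charge the cost of a round to quantities with a bounded total. Information alone is insufficient here. A set of outlying hypotheses with tiny posterior mass can cause most queries, and those queries carry almost no information. We therefore also track the spread of the posterior. Average diameter was used as a potential by Tosh and Dasgupta (2017), and we keep separate potentials of this kind for the individual units.

Fix a horizon $m$. For a statistic $\psi$ of the network, let
$$v_\psi(x)=\mathrm{Var}\big(\mathbb E[h(x)\mid\psi(h)]\big).$$
For a statistic $\chi$ with values in a Euclidean space, define
$$D_\chi=\mathbb E\|\chi(h)-\chi(h')\|,\qquad \mu_\chi(dh)=\frac{\mathbb E_{h'}\|\chi(h)-\chi(h')\|}{D_\chi}\,\rho(dh),$$
$$e_\chi(x)=\big|\mu_\chi(h(x)=1)-f(x)\big|.$$
When $D_\chi<1/m$, we instead set $\mu_\chi=\rho$, so that $e_\chi=0$.

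The next two lemmas are proved in Appendix A. They hold for every prior and every rule that queries $X_t$ with a probability $Q_t(X_t)$, where the function $Q_t$ is determined by $\mathcal F_t$.

**Lemma 2 (information).** Let $L(m)=k(d+1)\log(m+1)+\log N_F$. If $\psi$ takes at most $J$ values, then
$$2\gamma^2\sum_{t\le m}\mathbb E\int Q_tv_t\le L(m),\qquad 2\gamma^2\sum_{t\le m}\mathbb E\int Q_tv_{\psi,t}\le\log J .$$

**Lemma 3 (contraction).** If the range of $\chi$ has diameter at most $1$, then
$$2\gamma^2\sum_{t\le m}\mathbb E\int Q_te_{\chi,t}^2\le\log(m+1).$$

## 4 Main Results

We first show that the posterior settles near one network (Proposition 4). We then bound the query rate near a regular network (Proposition 6). Together these give Theorem 7.

**Proposition 4 (localization).** Let $r,\delta\in(0,1)$, and let $m_0$ be the least positive integer with $L(m_0)/m_0\le(\gamma\delta r/4)^2$. Let $h_0$ be an additional draw from $\pi_{m_0}$, included in $\mathcal F_t$ for $t\ge m_0$. Define
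$$T=\inf\{t\ge m_0:\mathbb E_t\Delta(h^\star,h_0)>r/4\},\qquad \lambda_t=\pi_t(\Delta(h,h_0)>r).$$
Under QBC, $\mathbb P(T<\infty)\le\delta$, we have $\lambda_t\le1/4$ for $m_0\le t<T$, and
$$\mathbb E\sum_{t=m_0}^m\lambda_t\mathbf 1\{t<T\}\le1+\frac{13\log(m+1)}{\gamma^2r^3}.$$

*Proof.* Including $h_0$ in the history does not change the posterior. Since $\int Q_tv_t=2\int v_t^2\ge\Phi_t^2/2$, Lemma 2 gives $\gamma^2\sum_{t\le m_0}\mathbb E\Phi_t^2\le L(m_0)$. The sequence $\mathbb E\Phi_t$ is nonincreasing, so
$$\mathbb E\Delta(h^\star,h_0)=\mathbb E\Phi_{m_0}\le\delta r/4 .$$
Doob's maximal inequality gives $\mathbb P(T<\infty)\le\delta$. Markov's inequality gives $\lambda_t\le1/4$ before time $T$.

Call $h$ *near* if $\Delta(h,h_0)\le r$, and let $\chi$ be the indicator of being near. Fix $m_0\le t<T$. Then $D_\chi=2\lambda_t(1-\lambda_t)\ge\lambda_t$, so rounds with $D_\chi<1/m$ contribute at most $1$ in total.

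In any other round, let $f^{\rm near}$ and $f^{\rm far}$ be the posterior means of $h(x)$ given that $h$ is near and that it is not. Put $g=|f^{\rm far}-f^{\rm near}|$. The law $\mu_\chi$ gives each part mass $1/2$, so $e_\chi=(1/2-\lambda_t)g\ge g/4$. Committees with one member from each part show that $Q_t\ge2\lambda_t(1-\lambda_t)g\ge\frac32\lambda_tg$. Finally,
$$\int g\ge\int|f^{\rm far}-h_0|-\int|f^{\rm near}-h_0|\ge r-r/4 .$$
By Jensen's inequality, $\int Q_te_\chi^2\ge\frac3{32}\lambda_t(3r/4)^3\ge\lambda_tr^3/26$. Apply Lemma 3 from time $m_0$ on. ∎

From now on, set
$$\sigma=\frac{c_0\tau^9}{k^2},\qquad r=\frac{\sigma^2\tau^2}{64k},\tag{1}$$
where $c_0\le1/100$ is a universal constant fixed in Section 5.4. Networks near a regular one can be described by small perturbations of its hyperplanes. This is proved in Appendix B.

**Lemma 5 (identifiability).** Let $h_0$ be $\tau$-regular, with gate $F$ and parameters $(w_i,\theta_i)$. Let $0<\eta\le\sigma^2$ and $\Delta(h,h_0)\le\eta\tau^2/(64k)$. After permuting the units of $h$ and complementing some of them, we have almost everywhere
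$$h=F(u_1,\dots,u_k),\qquad u_i(x)=\mathbf 1\{\langle w_i,x\rangle-\theta_i>A_i(x)\},$$
where $A_i(x)=a_{i0}+\langle a_i,x\rangle$, $a_i\perp w_i$, and $\|A_i\|:=(a_{i0}^2+\|a_i\|^2)^{1/2}\le\eta$.

Take $\eta=\sigma^2$ and fix such a representation for every near network, for example the first in a fixed ordering of signed permutations. Let $E=\mathrm{span}(w_1,\dots,w_k)$. Split the coefficients of $A_i$ into
$$b_i=(a_{i0},\mathrm{proj}_E\,a_i),\qquad c_i=\mathrm{proj}_{E^\perp}a_i .$$
Each $b_i$ lies in a unit ball of dimension at most $k$. So there is a statistic $\psi$ with at most $(1+4m)^{k^2}$ values such that $\psi(h)=\psi(h')$ implies $\|b_i-b_i'\|\le1/m$ for all $i$.

**Proposition 6 (local inequality).** Let $h_0$ be $\tau$-regular and let $\Lambda=\sqrt k/\tau^2$. Every distribution $\rho$ on near networks satisfies
$$\int v\le C\int v^2+C\Lambda\int v\,v_\psi+C\Lambda^2\sum_{i=1}^k\int v\,(e_{b_i}^2+e_{c_i}^2)+\frac{Ck^{3/2}}m .$$

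Only the first term on the right has a budget that grows with $d$, and its coefficient is universal. The proof is in Section 5.

**Theorem 7.** For every prior on either architecture and all $\tau,\delta\in(0,1/2]$, there is an event $\mathcal G$ with
$$\mathbb P(\mathcal G)\ge\pi(h\text{ is }\tau\text{-regular})-\delta$$
such that QBC satisfies, for every $m\ge1$,
$$\mathbb E[N_m\mathbf 1_{\mathcal G}]\le n(m),\qquad \mathbb E[\mathrm{err}_m\mathbf 1_{\mathcal G}]\le\frac{n(m)}m .$$
Here
$$n(m)=\frac{Ckd+K}{\gamma^2}\log(m+1)+\frac{Kd}{\gamma^2\delta^2}\log\frac d{\gamma\delta},$$
and $K$ is a fixed polynomial in $k/\tau$.

*Proof.* We may assume that a regular network exists. Then (R3) gives $\log N_F\le1/\tau$. Apply Proposition 4 with $r$ from (1). For a suitable $K$, the integer $m_0$ is at most the second term of $n(m)$.

For $t\ge m_0$, let $\mathcal G_t$ be the event that $h_0$ is regular and $t<T$. For $t<m_0$, let it be the whole space. Put $\mathcal G=\bigcap_t\mathcal G_t$. The marginal law of $h_0$ is $\pi$, so $\mathcal G$ has the stated probability.

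The events $\mathcal G_t\in\mathcal F_t$ decrease and $\Phi_t$ is a supermartingale, so $\mathbb E[\Phi_t\mathbf 1_{\mathcal G_t}]$ is nonincreasing. Both conclusions therefore follow from
$$\sum_{t\le m}\mathbb E[\Phi_t\mathbf 1_{\mathcal G_t}]\le n(m).\tag{2}$$

Rounds before $m_0$ contribute at most $m_0$. For later rounds, let $\rho_t$ be $\pi_t$ conditioned on being near. Then $\Phi_t\le2\lambda_t+\Phi(\rho_t)$, and Proposition 4 controls the terms $2\lambda_t$.

On $\mathcal G_t$, the query probability satisfies $Q_t\ge2(3/4)^2v\ge v$, where $v$ is computed under $\rho_t$. Proposition 6 gives $\Phi(\rho_t)\le Z_t$, where
$$Z_t=C\int Q_tv+C\Lambda\int Q_tv_\psi+C\Lambda^2\sum_i\int Q_t(e_{b_i}^2+e_{c_i}^2)+\frac{Ck^{3/2}}m$$
and $v,v_\psi,e_\chi$ are all computed under $\rho_t$. Since $\lambda_t\le1/4$ on $\mathcal G_t$,
$$\mathbb E[Z_t\mathbf 1_{\mathcal G_t}]\le\tfrac43\,\mathbb E[Z_t\mathbf 1_{\mathcal G_t}\mathbf 1\{h^\star\text{ is near}\}].$$

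Condition on a history $\mathcal F_{m_0}$ in $\mathcal G_{m_0}$ and on $h^\star$ being near. The process from time $m_0$ on then has prior $\rho_{m_0}$, posteriors $\rho_t$ and query rule $Q_t$. Lemmas 2 and 3 apply to it and yield
$$\sum_{t=m_0}^m\mathbb E[\Phi(\rho_t)\mathbf 1_{\mathcal G_t}]\le\frac C{\gamma^2}\Big(L(m)+(\Lambda k^2+\Lambda^2k)\log(m+1)\Big)+Ck^{3/2}.$$
Adding the three contributions proves (2). ∎

**Corollary 8.** Suppose that $h^\star$ is $\tau$-regular with probability at least $39/40$. For each $\epsilon\in(0,1/2)$ there is an $m$ such that, with probability at least $9/10$, we have $\mathrm{err}_m\le\epsilon$ and
$$N_m\le\frac{Ckd+K}{\gamma^2}\log\frac1\epsilon+\frac{Kd}{\gamma^2}\log\frac d\gamma,\qquad K=\mathrm{poly}(k/\tau).$$

*Proof.* Take $\delta=1/40$, write $n(m)=a\log(m+1)+b$, and choose $m=\lceil(40(a+b)/\epsilon)^2\rceil$. Since $\log(m+1)\le\sqrt m$, we have $n(m)/m\le\epsilon/40$. Apply Markov's inequality to both conclusions of Theorem 7, and enlarge $C$ and $K$. ∎

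The *spherical prior* draws the weights independently and uniformly from the unit sphere, with all thresholds zero. In the general architecture, the gate is drawn independently from any distribution on gates that depend on all $k$ inputs. The next two statements are proved in Appendix C.

**Corollary 9 (random networks).** Under the spherical prior, the conclusion of Corollary 8 holds:

1. for the committee machine with $k$ odd and $d\ge1+280k^2$, with $K=\mathrm{poly}(k)$;
2. for the general architecture and every $d\ge k$, with $K$ depending only on $k$.

**Proposition 10 (lower bound).** Consider the spherical prior and $\epsilon\le r^2/4$. Suppose a learner makes at most $n$ adaptive queries at arbitrary points of $\mathbb R^d$, each answered with independent flip noise. Suppose that, with probability at least $1/2$, the target is $\tau$-regular and the learner's output has error at most $\epsilon$. Then
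$$n\ge\frac{k(d-1)}{8\gamma^2}\log\frac1\epsilon .$$

In the settings of Corollary 9, QBC is therefore optimal up to a universal factor once $d\ge K$ and $\epsilon$ is small enough.

## 5 Analysis

This section proves Proposition 6. We bound the query rate by an integral over the decision boundary, reduce each line through the boundary to a threshold problem, and bound the progress on such a line from below. The constants $C$ in this section do not depend on $c_0$.

We use the following bound, proved in Appendix A. If $Z$ is Gaussian with any mean, possibly constant, and $\mathbb EZ^2>0$, then
$$\mathbb P(|Z|\le t)\le2t/\sqrt{\mathbb EZ^2}.\tag{3}$$

For unit $i$ of $h_0$ and $z\perp w_i$, the *segment over $z$* is $\{(\theta_i+s)w_i+z:|s|\le\sigma\}$. Let $B_i$ be the set of $z$ whose segment has its midpoint within $2\sigma$ of another hyperplane of $h_0$. Let $P_i=S_i\setminus B_i$, and let $\Sigma_i$ be the union of the segments over $P_i$. Regularity has three consequences.

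- **(F1)** By (R2) and (3), $\nu_i(B_i)\le4k\sigma/\tau$. Hence $\omega_i(P_i)\ge\tau/2$.
- **(F2)** A segment over $z\notin B_i$ stays at distance more than $\sigma$ from the other hyperplanes. So the sets $\Sigma_i$ are disjoint, and on a segment over $P_i$ the function $h_0$ has a single jump, at $s=0$.
- **(F3)** By (R1), $\varphi(\theta_i)\ge\tau$, so $|\theta_i|\le1/(4\tau)$. Hence $\frac12\le\varphi(\theta_i+s)/\varphi(\theta_i)\le2$ for $|s|\le\sigma$.

For a near network $h$, let $\mathcal E_i(h)$ consist of $B_i$ and all $z$ such that $|A_j|\ge\sigma$ somewhere on the segment over $z$, for some $j\le k$. The maximum of $|A_j|$ on the segment has $\nu_i$-expectation at most $\sigma^2(3+|\theta_i|)\le4\sigma^2/\tau$. Markov's inequality and (F1) give
$$\nu_i(\mathcal E_i(h))\le\zeta^2,\qquad \zeta:=\sqrt{8k\sigma/\tau}=\sqrt{8c_0}\,\tau^4/\sqrt k .$$
If $z\notin\mathcal E_i(h)$, then $|A_i(z)|<\sigma$, and all other units of $h$ agree with those of $h_0$ on the whole segment.

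Primes denote quantities belonging to an independent draw $h'\sim\rho$. For any $\xi:w_i^\perp\to[0,1]$ with $\int\xi\,d\nu_i\le2\zeta^2$, the Cauchy–Schwarz inequality gives
$$\frac1{\sqrt{2\pi}}\int|A_i-A_i'|\,\xi\,d\nu_i\le\zeta\|A_i-A_i'\|.\tag{4}$$
Note that $\omega_i\le\nu_i/\sqrt{2\pi}$.

### 5.1 Upper bounding the query rate

Define
$$R_i=\int_{P_i}\mathbb E|A_i-A_i'|\,d\omega_i,\qquad D_i=D_{b_i}+D_{c_i},\qquad R=\sum_iR_i,\qquad D=\sum_iD_i .$$
Then $D_i/\sqrt2\le\mathbb E\|A_i-A_i'\|\le D_i$.

**Lemma 11.** We have $D\le23R/\tau^2$ and $\int v\le2R$.

*Proof.* Fix $h,h'$ and let $Z=A_i-A_i'$. By (3) and (F1), the part of $P_i$ on which $|Z|\ge\tau\|Z\|/4$ has $\omega_i$-measure at least $\tau/4$. Thus $R_i\ge\tau^2D_i/(16\sqrt2)$, which gives the first claim.

For the second claim, turn $h$ into $h'$ one unit at a time. Step $i$ changes the output only where $s$ lies between $A_i(z)$ and $A_i'(z)$. If $z\notin\mathcal E_i(h)\cup\mathcal E_i(h')$, a change also requires $z\in P_i$ and $|s|\le\sigma$. Use (F3) for these $z$ and (4) for the others. This gives
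$$2\int v=\mathbb E\Delta(h,h')\le2R+\zeta D\le4R.\qquad∎$$

### 5.2 Reducing to thresholds on a line

Fix $i$. For $z\in P_i$ and $s\in\mathbb R$, define the *ideal label* $h^\circ(s,z)=\mathbf 1\{s>A_i(z)\}$. Let $v^\circ,v_\psi^\circ,e_\chi^\circ$ be defined as in Section 3, with $h^\circ(s,z)$ in place of $h(x)$. Write
$$[G]_i=\int_{P_i}\int_{\mathbb R}G(s,z)\,ds\,d\omega_i(z).$$

**Lemma 12.** For each $U\in\{v,v_\psi,e_{b_i},e_{c_i}\}$,
$$[v^\circ U^\circ]_i\le2\int_{\Sigma_i}vU+2\zeta D_i .$$

*Proof.* On the segment over $z\in P_i\setminus\mathcal E_i(h)$, the network $h$ equals $h^\circ$ or $1-h^\circ$. Which of the two depends only on $z$. Complementing all labels at a point changes none of the functions $U$.

Set $v=0$ for $|s|>\sigma$ in this proof. Since $v$ is half the probability that two draws disagree,
$$(v^\circ-v)_+\le\tfrac12\,\mathbb P\big(h^\circ\ne h'^\circ,\ z\in\mathcal E_i(h)\cup\mathcal E_i(h')\big).$$
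By (4), $[(v^\circ-v)_+]_i\le\zeta D_i/2$.

For a law $\mu$ on near networks, put $\xi_\mu(z)=\mu(z\in\mathcal E_i(h))$. Then $\int\xi_\mu\,d\nu_i\le\zeta^2$. On the segments,
$$|e_\chi-e_\chi^\circ|\le\xi_\rho+\xi_{\mu_\chi},\qquad |v-v^\circ|\le2\xi_\rho,\qquad |v_\psi-v_\psi^\circ|\le2\xi_\rho .$$
The last two bounds use $|\mathrm{Var}\,V-\mathrm{Var}\,V'|\le2\,\mathbb E|V-V'|$ for variables in $[0,1]$. Since $\int v^\circ ds=\frac12\mathbb E|A_i-A_i'|$, inequality (4) gives $[v^\circ\xi_\mu]_i\le\zeta D_i/2$.

On the segments we have $v^\circ U^\circ\le vU+(v^\circ-v)_++v^\circ|U-U^\circ|$. Off them we have $v^\circ U^\circ\le(v^\circ-v)_+$. Integrate and use (F3). ∎

### 5.3 Lower bounding the progress on a line

Let $A=A(h)$ be an integrable real statistic with median $\bar a$ under $\rho$. Let $I(h)$ be the open interval between $\bar a$ and $A(h)$, and put $p(s)=\rho(s\in I(h))$. For a symmetric weight $\ell(h,h')\ge0$ with $0<\mathbb E\ell<\infty$, put
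$$q_\ell(s)=\frac{\mathbb E[\ell(h,h')\,\mathbf 1\{s\in I(h)\}]}{\mathbb E\ell}.$$
The next lemma takes the place of the convexity argument of Freund et al. It makes no assumption on the shape of $\rho$.

**Lemma 13.**
$$\int_{\mathbb R} p\,q_\ell\,ds\ge\frac{\big(\mathbb E\min\{|A-A'|,\ell\}\big)^2}{16\,\mathbb E\ell}.$$

*Proof.* For a pair $(h,h')$, let $\alpha^\pm=\min\{(A-\bar a)_\pm,\ell\}$. By the triangle inequality and symmetry,
$$\mathbb E\alpha^++\mathbb E\alpha^-\ge\tfrac12\,\mathbb E\min\{|A-A'|,\ell\}.$$
Take two independent pairs, indexed by $1$ and $2$, and let $I_1,I_2$ be the intervals of their first members. Exchanging the pairs gives
$$\mathbb E\ell\int p\,q_\ell\,ds=\mathbb E[\ell_2|I_1\cap I_2|]=\tfrac12\,\mathbb E[(\ell_1+\ell_2)|I_1\cap I_2|].$$
Now $|I_1\cap I_2|\ge\sum_\pm\min\{\alpha_1^\pm,\alpha_2^\pm\}$, and $\ell_1+\ell_2\ge\max\{\alpha_1^\pm,\alpha_2^\pm\}$ for either sign. The right side is therefore at least
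$$\tfrac12\sum_\pm\mathbb E[\alpha_1^\pm\alpha_2^\pm]=\tfrac12\sum_\pm(\mathbb E\alpha^\pm)^2\ge\tfrac14(\mathbb E\alpha^++\mathbb E\alpha^-)^2.\qquad∎$$

We apply the lemma with $A=A_i(z)$. For almost every $s$, the event $\{s\in I(h)\}$ says that $h^\circ$ takes a minority value, so $p\le2v^\circ$. Write $q_\chi$ for $q_\ell$ with $\ell=\|\chi(h)-\chi(h')\|$. If $D_\chi\ge1/m$, then $|q_\chi-p|=e_\chi^\circ$. Consequently,
$$\int v^\circ q_\ell\,ds\ge\frac{(\mathbb E\min\{|A-A'|,\ell\})^2}{32\,\mathbb E\ell},\qquad q_\chi\le2v^\circ+e_\chi^\circ .\tag{5}$$

**Lemma 14.** Let $W_i=[v^\circ(4v_\psi^\circ+e_{b_i}^\circ)]_i$. Then
$$\omega_i(P_i)D_{c_i}\le512\,[v^\circ(2v^\circ+e_{c_i}^\circ)]_i+1/m,\tag{6}$$
$$R_i\le513\,\omega_i(P_i)D_{c_i}+256\sqrt k/m+16\big(\sqrt k\,D_{b_i}W_i\big)^{1/2}.\tag{7}$$

*Proof.* Decompose $z=z_E+z_\perp$ along $E$ and $E^\perp$. The two parts are independent under $\nu_i$, and membership in $P_i$ depends only on $z_E$. With $\bar z=(1,z_E)$, we have
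$$A=A^\parallel+A^\perp,\qquad A^\parallel=\langle b_i,\bar z\rangle,\qquad A^\perp=\langle c_i,z_\perp\rangle .$$

*Proof of (6).* We may assume $D_{c_i}\ge1/m$. Take $\ell=\|c_i-c_i'\|$. Given $h,h'$ and $z_E$, the variable $A-A'$ is Gaussian with standard deviation $\ell$. By (3),
$$\mathbb E_{z_\perp}\min\{|A-A'|,\ell\}\ge\int_0^{\ell/2}(1-2t/\ell)\,dt=\ell/4 .$$
By (5) and Jensen's inequality, $\mathbb E_{z_\perp}\int v^\circ q_{c_i}\,ds\ge D_{c_i}/512$. Integrate over $P_i$ and use the second part of (5).

*Proof of (7).* Put $\beta(z)=\mathbb E|A^\parallel-A'^\parallel|$. By independence of $z_\perp$ and $z_E$,
$$\int_{P_i}\mathbb E|A^\perp-A'^\perp|\,d\omega_i\le\omega_i(P_i)D_{c_i}.\tag{8}$$
So $R_i\le\omega_i(P_i)D_{c_i}+\int_{P_i}\beta\,d\omega_i$. The last integral is at most $D_{b_i}$, so we may assume $D_{b_i}\ge1/m$.

Fix $z\in P_i$ and put
$$\kappa(z)=2\,\mathbb E|A^\perp-A'^\perp|+\|\bar z\|/m,\qquad W(z)=\int v^\circ(4v_\psi^\circ+e_{b_i}^\circ)\,ds .$$
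Call $s$ *bad* if $v_\psi^\circ<v^\circ/2$. Let $h''$ be a conditionally independent copy of $h$ given $\psi(h)$. The law of total variance gives $v^\circ-v_\psi^\circ=\frac12\mathbb P(h^\circ\ne h''^\circ)$. Hence
$$\int_{\rm bad}v^\circ\,ds\le2\int(v^\circ-v_\psi^\circ)\,ds=\mathbb E|A-A''|\le\kappa .\tag{9}$$
In the last step, the parallel parts differ by at most $\|\bar z\|/m$. The perpendicular parts are compared through the independent copy $h'$ by the triangle inequality.

Suppose that $\beta>256\kappa$, and take $\ell=|A^\parallel-A'^\parallel|$. Then $\mathbb E\ell=\beta$ and
$$\mathbb E\min\{|A-A'|,\ell\}\ge\beta-\mathbb E|A^\perp-A'^\perp|\ge\beta/2 .$$
So (5) gives $\int v^\circ q_\ell\,ds\ge\beta/128$.

At bad points use $q_\ell\le1$. At the other points, the bound $\ell\le\|\bar z\|\,\|b_i-b_i'\|$ and (5) give
$$q_\ell\le\frac{\|\bar z\|D_{b_i}}\beta\,q_{b_i}\le\frac{\|\bar z\|D_{b_i}}\beta\,(4v_\psi^\circ+e_{b_i}^\circ).$$
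Together with (9), this yields $\beta/128\le\kappa+\|\bar z\|D_{b_i}W/\beta$, and so $\beta^2\le256\|\bar z\|D_{b_i}W$. Thus, for every $z\in P_i$,
$$\beta\le256\kappa+16(\|\bar z\|D_{b_i}W)^{1/2}.$$
Integrate over $P_i$, using (8), $\int\|\bar z\|\,d\omega_i\le\sqrt k$ and the Cauchy–Schwarz inequality. ∎

### 5.4 Proof of Proposition 6

By the Cauchy–Schwarz inequality and Lemma 11,
$$\sum_i16(\sqrt k\,D_{b_i}W_i)^{1/2}\le16\Big(23\Lambda R\sum_iW_i\Big)^{1/2}\le\frac R2+C\Lambda\sum_iW_i .$$
Sum (7) over $i$, insert (6), and move $R/2$ to the left. Since $\Lambda\ge1$,
$$R\le C\sum_i[(v^\circ)^2]_i+C\Lambda\sum_i[v^\circ(v_\psi^\circ+e_{b_i}^\circ+e_{c_i}^\circ)]_i+\frac{Ck^{3/2}}m .$$
Apply Lemma 12 to each bracket. The errors total at most $C\Lambda\zeta D\le C\sqrt{c_0}\,R$. Fix $c_0$ small enough that this is at most $R/2$. The sets $\Sigma_i$ are disjoint and $\int v\le2R$, so for a universal $C_1$,
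$$\int v\le C_1\int v^2+C_1\Lambda\int v\,v_\psi+C_1\Lambda\sum_i\int_{\Sigma_i}v\,(e_{b_i}+e_{c_i})+\frac{C_1k^{3/2}}m .$$
Finally use $C_1\Lambda e\le\frac14+C_1^2\Lambda^2e^2$. The constant terms contribute at most $\frac12\int v$, which we move to the left. ∎

## 6 Conclusion and Future Work

The exponential decay that Freund et al. established for the perceptron holds for non-degenerate threshold networks, with or without random label flips. For random networks in high dimension, the rate of decay is of order $\gamma^2/(kd)$ per label, and no learner has a rate of higher order.

The polynomial $K$ has large degree, and we have not optimized it. In the general architecture, (R3) forces $\tau\le2^{-k}$. An exponential burn-in is unavoidable there, because an unknown gate contains $2^k$ bits. We count labels only and make no claim that the posterior can be sampled efficiently. Our analysis also assumes Gaussian inputs, a correct prior and a known noise rate. Extending it to over-parameterized networks and to agnostic noise remains open.

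## Appendix

Appendix A proves Lemmas 2 and 3 and inequality (3). Appendix B proves Lemma 5. Appendix C treats random networks and the lower bound.

### A Auxiliary lemmas

**Proof of Lemma 2.** For a random variable $V\in[0,1]$, Pinsker's inequality gives $\mathrm I(V;\mathrm{Bern}(V))\ge2\,\mathrm{Var}(V)$. See Russo and Van Roy (2016), and Gouverneur et al. (2024, Section 5.1) for this form.

Given $\mathcal F_t$, the input $X_t$ and the learner's random choices are independent of $h^\star$. If a query is made at $x$, then given $\psi(h^\star)$ the label is Bernoulli with mean
$$(1-\gamma)/2+\gamma\,\mathbb E_t[h^\star(x)\mid\psi(h^\star)].$$
This mean has variance $\gamma^2v_{\psi,t}(x)$. By the chain rule,
$$2\gamma^2\sum_{t\le m}\mathbb E\int Q_tv_{\psi,t}\le\mathrm I(\psi(h^\star);\mathcal F_{m+1}).$$
The right side is at most $\log J$.

For the first claim, take $\psi$ to be the identity and argue as in Haussler, Kearns and Schapire (1994). The inputs, the noise and the learner's internal randomness are jointly independent of $h^\star$. Given them, the history is a function of $(h^\star(X_t))_{t\le m}$. By Sauer's lemma this vector takes at most $N_F(m+1)^{k(d+1)}$ values. Hence $\mathrm I(h^\star;\mathcal F_{m+1})\le L(m)$. ∎

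**Proof of Lemma 3.** Let $U,U',V,V'$ be independent bounded Euclidean vectors, with $U'$ distributed as $U$ and $V'$ as $V$. The energy inequality (Székely and Rizzo, 2013) states that
$$\mathbb E\|V-V'\|\le2\,\mathbb E\|U-V\|-\mathbb E\|U-U'\|.$$
On the line, the gap is twice the squared $L^2$ distance between the distribution functions. The general case follows by averaging over projections.

Write $D_t=D_{\chi,t}$. If $D_t=0$, it stays zero. Otherwise let $\mu$ be the tilt of $\pi_t$ given by the formula for $\mu_\chi$, ignoring the cutoff at $1/m$. Suppose a query is made at $x$. Let $p_\pi(y)$ and $p_\mu(y)$ be the probabilities of label $y$ when the target is drawn from $\pi_t$ and from $\mu$. Bayes' rule and the energy inequality give
$$D_{t+1}\le D_t\Big(2\frac{p_\mu(Y_t)}{p_\pi(Y_t)}-1\Big).$$
With $\alpha=D_t/(D_t+1/m)$, it follows that
$$\frac{D_{t+1}+1/m}{D_t+1/m}\le1+\xi,\qquad \xi=2\alpha\Big(\frac{p_\mu(Y_t)}{p_\pi(Y_t)}-1\Big).$$
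Under $p_\pi$, the variable $\xi$ has mean zero, and $\mathbb E|\xi|=4\alpha\gamma|\mu(h(x)=1)-f_t(x)|$. Pinsker's inequality for the laws $p_\pi$ and $(1+\xi)p_\pi$ gives $\mathbb E\log(1+\xi)\le-\frac12(\mathbb E|\xi|)^2$.

So $\log(D_t+1/m)$ is a supermartingale. When $D_t\ge1/m$, we have $\alpha\ge1/2$, and its expected decrease is at least $2\gamma^2\int Q_te_{\chi,t}^2$. It takes values in an interval of length $\log(m+1)$, which proves the claim. ∎

**Proof of (3).** Normalize $\mathbb EZ^2=1$ and assume $t<1/2$. If the standard deviation is at least $1/2$, the density is below $1$ everywhere. Otherwise $|\mathbb EZ|\ge\sqrt3/2$, so $[-t,t]$ is at distance at least $1/3$ from the mean. A constant $Z$ then misses this interval. A non-constant $Z$ has density at most $3\sup_y y\varphi(y)<1$ on it. ∎

### B Proof of Lemma 5

We use (F1)–(F3), which concern $h_0$ only. Put $\ell=\eta\tau/(8k)\le\sigma$ and fix $i$.

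*Each hyperplane of $h_0$ has a match.* Consider the short segments $|s|\le\ell$ over $P_i$. If no hyperplane of $h$ meets such a segment, then $h$ is constant on it and differs from $h_0$ on one of its halves. By (F3), the set of such $z$ has $\omega_i$-measure at most $2\Delta(h,h_0)/\ell\le\tau/4$.

By (F1), some hyperplane of $h$ therefore meets the short segments over a set of $\nu_i$-measure at least $\tau/(4k)$. A hyperplane parallel to the vector $w_i$ meets only a null set of segments. So this hyperplane is the graph $s=A_i(z)$ of an affine function, and $\nu_i(|A_i|\le\ell)\ge\tau/(4k)$. By (3), $\|A_i\|\le8k\ell/\tau=\eta$.

Put $u_i=\mathbf 1\{s>A_i(z)\}$, which is almost everywhere a unit of $h$ or its complement. If $u_i^0$ is the $i$-th unit of $h_0$, then $\Delta(u_i,u_i^0)\le\eta$.

*The matches are distinct.* Along a full segment over $P_i$, the unit $u_i^0$ jumps while $u_j^0$ is constant for $j\ne i$. By (F1) and (F3), $u_i^0$ is at distance at least $\sigma\tau/4$ from both $u_j^0$ and its complement. By (1), $2k\eta<\sigma\tau/4$. So one hyperplane of $h$ cannot match both $i$ and $j$.

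*The gates agree.* The matching is a bijection, so $h=F'(u_1,\dots,u_k)$ almost everywhere. Here $F'$ is the gate of $h$ with its inputs permuted and some of them complemented. Moreover,
$$\nu\big(F'(u_1^0,\dots,u_k^0)\ne F(u_1^0,\dots,u_k^0)\big)\le\Delta(h,h_0)+k\eta<\sigma\tau/4 .\tag{10}$$
In the general architecture, (10) and (R3) force $F'=F$.

In the voting architecture, $F$ is symmetric and nondecreasing. If input $i$ were complemented, $F'$ would be nonincreasing in that input. On every segment over $P_i$, however, $F$ jumps from $0$ to $1$. The two functions in (10) would then differ on at least half of each such segment, a set of measure at least $\sigma\tau/4$. This contradicts (10), so $F'=F$. ∎

### C Random networks and the lower bound

**Proof of Corollary 9.** It suffices to verify regularity with probability at least $39/40$.

*Committee machine.* Fix $i$ and condition on $w_i$. At a fixed nonzero $z\perp w_i$, the other units are independent fair bits. Let $\iota$ be the indicator that they tie. Its mean is
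$$\bar\iota=\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge(2k)^{-1/2},$$
and $\mathbb E\,\nu_i(S_i)=\bar\iota$.

For $z,z'$ at angle $\vartheta$, corresponding bits have correlation $\varrho=1-2\vartheta/\pi$, and $|\varrho|\le|\cos\vartheta|$. The two tie indicators have covariance $\sum_{S\ne\emptyset}\hat\iota(S)^2\varrho^{|S|}$, in terms of the Fourier coefficients of $\iota$. For independent Gaussian $z,z'$, the variable $\varrho$ is symmetric and $\mathbb E\varrho^2\le1/(d-1)$. Hence $\mathrm{Var}\,\nu_i(S_i)\le\bar\iota/(d-1)$.

By Chebyshev's inequality, $\nu_i(S_i)\ge\bar\iota/2$ for all $i$, except with probability $6k^{3/2}/(d-1)$. This gives (R1) with $\tau=1/(8\sqrt k)$.

The integral in (R2) equals $1-\langle w_i,w_j\rangle^2$. By Markov's inequality it is at least $1/2$ for all pairs, except with probability $k^2/d$. The total failure probability is at most $7k^2/(d-1)\le1/40$.

*General architecture.* For $d\ge k$, the Gram matrix of the weights is almost surely nonsingular. On nonsingular Gram matrices, the following quantities are positive and continuous: the probability of each activation pattern, the probability on each hyperplane of each pattern of the other units, and the integrals in (R2). Every unit changes the output at some pattern of the others. So the minimum of these quantities, divided by $\sqrt{2\pi}$, is a valid value of $\tau$ for every allowed gate.

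The Gram matrix tends to the identity in probability as $d\to\infty$. Treating the finitely many remaining dimensions separately, one value $\tau(k)>0$ works with probability at least $39/40$ for every $d\ge k$. ∎

**Proof of Proposition 10.** The argument is a noisy version of the metric entropy bound of Kulkarni, Mitter and Tsitsiklis (1993).

Fix a possible output. If some regular $h_0$ is within $\epsilon$ of it, then every network within $\epsilon$ of it is within $2\epsilon$ of $h_0$. Apply Lemma 5 with $\eta=128k\epsilon/\tau^2\le\sigma^2\sqrt\epsilon$. Up to a permutation and signs, each weight of such a network makes an angle of sine at most $\eta$ with the corresponding weight of $h_0$.

For a uniform unit vector, this event has probability at most $\eta^{d-1}$. Indeed, the squared sine has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So the regular targets within $\epsilon$ of any fixed output have prior mass at most
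$$k!\,\eta^{k(d-1)}\le\epsilon^{k(d-1)/2}.$$

Each answer carries at most $D_{\rm KL}(\mathrm{Bern}(\frac{1+\gamma}2)\,\|\,\mathrm{Bern}(\frac12))\le\gamma^2$ nats about the target. Fano's inequality gives
$$\frac12\le\frac{n\gamma^2+\log2}{\frac12k(d-1)\log(1/\epsilon)}.$$
Since $\epsilon\le2^{-8}$, the claim follows. ∎
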